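\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[most]{tcolorbox}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Spp}{\mathcal{S}_{++}}
\newcommand{\bd}{\mathbf{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\prox}{prox}

\title{A classification of convex covariance factors\\ for black-box variational inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Black-box variational inference with dense Gaussians optimizes over a factor of the covariance matrix. This factor is taken to be triangular or symmetric so that the objective is convex. We ask what else could be used, and give the complete list. If a convex set of factors represents every covariance and makes the objective convex for even one smooth target, then, up to linear changes of variables, it consists of the block triangular matrices with positive definite diagonal blocks. The same list contains every continuous choice of matrix square root that has a convex range. Up to a rotation of the base noise, each such set is determined by one matrix, which measures the noise of its gradient estimator. These matrices fill a convex set whose center is the symmetric root and whose extreme points are the Cholesky factors. We deduce convergence rates for all of these parameterizations and identify the best choices.
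\end{abstract}

\section{Introduction}

Variational inference (VI) fits a tractable distribution to the posterior of a model $p(z,x)$ with latent variables $z\in\R^d$. Write $U(z)=-\log p(z,x)$. In the Gaussian case the approximation is the law of $Cu+m$, where $u$ is standard normal. The parameters $w=(m,C)$ are chosen to minimize the negative evidence lower bound (ELBO), which up to a constant is
\begin{equation}\label{eq:elbo}
f(w)\;=\;\underbrace{\E\,U(Cu+m)}_{l(w)}\;+\;\underbrace{\bigl(-\tfrac12\log\det CC^\top\bigr)}_{h(C)} .
\end{equation}
The free energy $l$ is convex whenever $U$ is. Whether the negative entropy $h$ is convex depends on where $C$ is allowed to range.

Domke, Garrigos and Gower \cite{DGG} set up their convergence analysis with $C$ in an arbitrary vector space of matrices. They note that $h$ is convex for triangular and for symmetric factors, and that it is not convex on the full space. They then pair triangular factors with a proximal method and symmetric factors with a projected method. The same two choices remain the standard ones \cite{KimConv,Ko,KimPrice,Park}.

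This suggests a question that, to our knowledge, has not been asked: \emph{which sets of covariance factors make VI a convex problem?} A covariance has as many square factors as there are orthogonal matrices, so there seems to be a great deal of room. The choice also matters, because it changes the noise of the gradient estimator.

We answer the question for all parameterizations in which $C$ is an affine function of parameters ranging over a convex set. This includes rectangular factors, for which $u$ has more than $d$ coordinates.

\begin{tcolorbox}
\textbf{Main results (Informal).}
Let $\Omega$ be a convex set of factors that represents every covariance. The following are equivalent (Thm.~\ref{thm:main}):
\begin{itemize}
\item the negative ELBO is convex over $\Omega$ for some smooth target;
\item each covariance has one factor in $\Omega$, which depends on it continuously;
\item up to multiplication by fixed matrices on both sides, $\Omega$ is the set of block lower triangular matrices whose diagonal blocks are symmetric positive definite.
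\end{itemize}
Up to a rotation of $u$, the square sets of this kind correspond one-to-one to the symmetric matrices $N$ whose spectrum is majorized by $(1,2,\dots,d)$ (Thm.~\ref{thm:body}). The matrix $N$ takes the place of the dimension factor in the gradient noise bound (Thm.~\ref{thm:noise}), and hence in the convergence rate (Cor.~\ref{cor:rate}).
\end{tcolorbox}

The paper proceeds in three steps.
\begin{enumerate}
\item We determine the \emph{structure} of $\Omega$ from its boundary. The boundary must contain a factor of every singular covariance, and this forces it to have large flat faces. We show that these faces fit together in only one way. Separately, we show that the constraint set used for projection in \cite{DGG} is convex only for the symmetric root (Thm.~\ref{thm:proj}).
\item We study the \emph{gradient estimator} of each parameterization. We bound its noise, with a quadratic coefficient that is sharp up to a universal constant.
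\item We derive \emph{convergence rates} and optimize them over all parameterizations. A suitably oriented Cholesky factor is always within a factor of two of the best noise constant, and it can improve on the symmetric root by a factor of order $d$.
\end{enumerate}

\subsection{Related work}

Convexity of \eqref{eq:elbo} for Cholesky factors goes back to Challis and Barber \cite{Challis} and Titsias and L\'azaro-Gredilla \cite{Titsias}; see also \cite{Domke20}. The other members of our list are familiar from optimal transport. Segments between matrices $SB$, with $S\succ0$ and $B$ fixed, are the generalized geodesics of \cite{AGS}, which Diao et al.\ \cite{Diao} use for Gaussian VI. Triangular maps arise as limits of optimal maps for weighted costs \cite{CGS}. What we add is that no other examples exist.

The closest result we know is in linear algebra. De Seguins Pazzis \cite[Thms.~1.2 and 1.3]{dSP} classifies the largest spaces of triangularizable matrices over a wide class of fields. Over $\R$, these are the spaces of dimension $d(d+1)/2$ in which every matrix has real eigenvalues, and they are similar to block triangular spaces with symmetric diagonal blocks. By G\aa rding's theory \cite{Garding}, real eigenvalues give a convex cone on which $h$ is convex. The converse fails: if $X$ has eigenvalues $\pm1,\pm i/2$, then $h(I+tX)$ is convex for $|t|<1$. We reach the same normal form without any assumption on eigenvalues, on the dimension of the space, or on the factors being square. We borrow from this literature the use of evaluation maps of maximal rank \cite{Flanders,dSP}. The rest of our argument is convex geometry.

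Domke \cite{Domke19} bounded the noise of the reparameterization gradient for unrestricted factors, and \cite{DGG} applies that bound to every subspace. Kim et al.\ \cite{KimVar} observed that triangular factors have less noise, and our matrix $N$ generalizes the weights in their calculation. Recent improvements in the rates use Hessians \cite{KimPrice}, or control variates together with a Lipschitz Hessian \cite{Park}. We keep the plain estimator and vary the factor.

Our description of the matrices $N$ rests on classical facts about tournament scores, due to Zermelo \cite{Zermelo} and Moon \cite{Moon}. It parallels the realization of Satake--Furstenberg compactifications as convex bodies by a moment map \cite{BG}.

\section{Properties of covariance factors}\label{sec:factors}

Let $n\ge d$, and let $\Spp^d$ denote the symmetric positive definite $d\times d$ matrices. A target is \emph{smooth} if $\nabla U$ is Lipschitz. The proofs for this section are in Appendix~\ref{app:structure}.

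\subsection{Admissible factor sets}

\begin{defn}
A \textbf{factor set} is a convex set $\Omega\subset\R^{d\times n}$ such that $\{CC^\top:C\in\Omega\}=\Spp^d$. It is \textbf{admissible} if $h$ is convex on $\Omega$.
\end{defn}

For positive integers $\bd=(d_1,\dots,d_k)$ with sum $d$, let
\[
\Omega_\bd=\left\{\begin{pmatrix}S_1&&0\\ &\ddots&\\ *&&S_k\end{pmatrix}\;:\;S_i\in\Spp^{d_i}\right\},
\]
where the blocks below the diagonal are arbitrary. Taking $\bd=(d)$ gives the symmetric roots, and $\bd=(1,\dots,1)$ gives the Cholesky factors.

\begin{thm}[Classification]\label{thm:main}
For a factor set $\Omega\subset\R^{d\times n}$, the following are equivalent.
\begin{enumerate}
\item[(i)] $f$ is convex on $\R^d\times\Omega$ for every smooth log-concave target.
\item[(ii)] $f$ is convex on $\R^d\times\Omega$ for at least one smooth target.
\item[(iii)] $\Omega$ is admissible.
\item[(iv)] Each $\Sigma\in\Spp^d$ has exactly one factor $s(\Sigma)$ in $\Omega$, and $s$ is continuous.
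\item[(v)] $\Omega=A\,\Omega_\bd\,B$ for some $\bd$ and some $A\in\R^{d\times d}$, $B\in\R^{d\times n}$ of rank $d$.
\end{enumerate}
They imply the next property, and are equivalent to it when $n=d$.
\begin{enumerate}
\item[(vi)] $\Omega$ is open in its affine hull, and every matrix on its relative boundary has rank less than $d$.
\end{enumerate}
Moreover, every set of the form (v) is a factor set.
\end{thm}

Condition (iv) does not mention the entropy. It says that $s$ is a continuous matrix square root with convex range. So the theorem also describes all analogues of the polar and QR decompositions in which the non-orthogonal part ranges over a convex set. Condition (vi) says that invertibility is the only constraint an optimizer has to maintain. For square factors, either of these requirements already forces the entropy term to be convex.

\subsection{The role of the assumptions}

The two qualifications in Theorem~\ref{thm:main} are needed. Take $d=2$, $n=3$ and the matrices $(c,\ tI)$ with $c\in\R^2$ and $t>0$. Their covariances $cc^\top+t^2I$ exhaust $\Spp^2$. This factor set satisfies (vi), but not (iv), because $c$ and $-c$ give the same covariance. Now keep only those $c$ with $c_1>0$, or with $c_1=0$ and $c_2\ge0$. The resulting factor set has unique factors, but it is not relatively open. So continuity cannot be dropped from (iv).

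One may only want to represent covariances of bounded condition number. The classification is stable under this relaxation. We measure the distance between two subspaces by the distance between their orthogonal projectors.

\begin{cor}[Stability]\label{cor:stable}
For every $d$ and $\varepsilon>0$ there is $\kappa$ with the following property. Let $\Omega$ be a convex set of invertible $d\times d$ matrices on which $h$ is convex, and which contains a factor of every $\Sigma$ with $I\preceq\Sigma\preceq\kappa I$. Then the linear space parallel to the affine hull of $\Omega$ is within $\varepsilon$ of the span of an admissible set.
\end{cor}

\subsection{The non-degeneracy constraint}

If $U$ is $M$-smooth, the optimal covariance satisfies $\Sigma\succeq I/M$ \cite{Domke20}. The projected method of \cite{DGG} restricts $C$ accordingly, and its analysis needs the restricted set to be convex. This leaves essentially one choice.

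\begin{thm}\label{thm:proj}
Let $\mathcal W\subset\R^{d\times d}$ be convex, and suppose that $C\mapsto CC^\top$ is a bijection from $\mathcal W$ onto $\{\Sigma:\Sigma\succeq I/M\}$. Then $\mathcal W=\{SQ:S=S^\top\succeq I/\sqrt M\}$ for some orthogonal matrix $Q$.
\end{thm}

In particular, for $d\ge2$ the Cholesky factors with $\sigma_{\min}(C)\ge1/\sqrt M$ do not form a convex set.

\section{Gradient estimators for admissible factors}\label{sec:noise}

Replacing $\Omega$ by $\Omega Q$, where $Q$ has orthonormal rows, only changes the coordinates of the base noise. By Theorem~\ref{thm:main}(v) we may therefore take $n=d$ from now on. Let $V$ be the linear span of an admissible set $\Omega$. The reparameterization estimator of $\nabla l$ on $\R^d\times V$ is
\begin{equation}\label{eq:g}
g(w)=\bigl(\pi,\ \proj_V(\pi u^\top)\bigr),\qquad \pi=\nabla U(Cu+m),\quad u\sim\mathcal N(0,I).
\end{equation}
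The proofs for this section are in Appendix~\ref{app:noise}.

\subsection{Noise matrices}

\begin{defn}
The \textbf{noise matrix} of $\Omega$ is $N=\sum_kX_kX_k^\top$, where $(X_k)$ is an orthonormal basis of $V$. Equivalently, $\E\|\proj_V(yu^\top)\|^2=y^\top Ny$ for all $y\in\R^d$.
\end{defn}

Let $\mathcal P_d$ be the set of symmetric matrices whose eigenvalues $\nu_1\le\dots\le\nu_d$ satisfy
\begin{equation}\label{eq:major}
\nu_1+\dots+\nu_k\ \ge\ \frac{k(k+1)}2\quad\text{for all }k,\text{ with equality for }k=d .
\end{equation}
That is, $\nu$ is majorized by $(1,\dots,d)$. Hence $\mathcal P_d$ is the convex hull of the matrices $P\diag(1,\dots,d)P^\top$ with $P$ orthogonal \cite{MOA}. These all have the same Frobenius norm, so they are its extreme points.

\begin{thm}\label{thm:body}
The noise matrices of admissible sets are exactly the elements of $\mathcal P_d$. Two admissible sets $\Omega,\Omega'$ have the same noise matrix if and only if $\Omega'=\Omega Q$ with $Q$ orthogonal. The blocks of $\bd$ end at the indices $k$ where \eqref{eq:major} is an equality.
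\end{thm}

So $\bd$ is determined by $\Omega$, and there are exactly $2^{d-1}$ admissible sets up to multiplication on both sides. Table~\ref{tab} locates the two standard choices.

\begin{table}[ht]
\centering
\caption{Admissible sets and their noise matrices. Here $P$ is orthogonal and $B$ is invertible.}\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
\textbf{Factor}&$\Omega$&$N$&\textbf{Position in $\mathcal P_d$}\\
\midrule
Symmetric root&$\Spp^d$&$\frac{d+1}2I$&center\\[2pt]
Weighted symmetric root&$\Spp^dB$&\eqref{eq:major} strict for $k<d$&relative interior\\[2pt]
Cholesky in the basis $P$&$P\,\Omega_{(1,\dots,1)}$&$P\diag(1,\dots,d)P^\top$&extreme points\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Noise bounds}

Assume that $U$ is twice continuously differentiable, with $0\preceq\nabla^2U\preceq H$ for a fixed $H\succ0$. Define
\[
M=\lambda_{\max}(H),\qquad \Lambda=\lambda_{\max}\bigl(H^{1/2}NH^{1/2}\bigr).
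\]
The usual smoothness assumption is the case $H=MI$. Since $I\preceq N\preceq dI$, we always have $M\le\Lambda\le dM$.

\begin{thm}\label{thm:noise}
Let $\Omega$ be admissible and let $w^*$ minimize $f$ over $\R^d\times\Omega$. For all $w,w'\in\R^d\times V$, with the same $u$ in both estimators,
\[
\E\|g(w)-g(w')\|^2\le16M\Lambda\|w-w'\|^2,\qquad \E\|g(w^*)\|^2\le7d\Lambda .
\]
Consequently $g$ is quadratically bounded in the sense of \cite{DGG}:
\begin{equation}\label{eq:quad}
\E\|g(w)\|^2\le a\|w-w^*\|^2+b,\qquad a=32M\Lambda,\quad b=14d\Lambda .
\end{equation}
\end{thm}

The coefficient in \cite{DGG} is $a=2(d+3)M^2$ for every $V$. The next result shows that the dependence on $N$ is a property of the estimator and not only of the bound.

\begin{thm}\label{thm:sharp}
Fix an admissible set and $H\succ0$.
\begin{enumerate}
\item There is a Gaussian target with $\nabla^2U\preceq H$ for which every bound of the form $\E\|g(w)\|^2\le a\|w-w^*\|^2+b$ on $\R^d\times\Omega$ has $a\ge M\Lambda/4$.
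\item For a Gaussian target with precision $H$,
\[
\tr(NH)\le\E\|g(w^*)-\nabla l(w^*)\|^2\le3\tr(NH).
\]
\end{enumerate}
\end{thm}

\section{Solving VI with any admissible factor}\label{sec:solve}

Set $h=+\infty$ on $V\setminus\Omega$. By Theorem~\ref{thm:main}(iii) and (vi), $h$ is then closed and convex on $V$. So we can run the proximal stochastic gradient method (Prox-SGD)
\[
w^{t+1}=\prox_{\gamma_th}\bigl(w^t-\gamma_tg(w^t)\bigr),
\]
with a fresh sample $u$ at each step. The proofs for this section are in Appendix~\ref{app:solve}.

\begin{cor}[Prox-SGD for admissible factors]\label{cor:rate}
In the setting of Theorem~\ref{thm:noise}, let $a,b$ be as in \eqref{eq:quad}. If $T\ge2$ and $\gamma_t\equiv1/\sqrt{aT}$, a weighted average $\bar w^T$ of the iterates satisfies
\[
\E f(\bar w^T)-f(w^*)\le\frac{2a\|w^0-w^*\|^2+b}{\sqrt{aT}} .
\]
If moreover $\nabla^2U\succeq\mu I$ with $\mu>0$, and we use $\gamma_t=\frac{2}{\mu(t+t_0)}$ with $t_0=64M\Lambda/\mu^2$, then
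\[
\E\|w^T-w^*\|^2\le\frac{t_0^2}{T^2}\|w^0-w^*\|^2+\frac{56\,d\Lambda}{\mu^2T}.
\]
\end{cor}

Because the list of admissible sets is complete, we can minimize these constants over all of them.

\begin{cor}[Best factors]\label{cor:best}
Let $H=P\diag(\lambda_1,\dots,\lambda_d)P^\top$, with $P$ orthogonal and $\lambda_1\ge\dots\ge\lambda_d$.
\begin{enumerate}
\item Every admissible set has $\Lambda\ge\frac12\max_k(k+1)\lambda_k$ and $\tr(NH)\ge\sum_kk\lambda_k$.
\item The Cholesky factors in the basis $P$ have $\Lambda=\max_kk\lambda_k$ and $\tr(NH)=\sum_kk\lambda_k$.
\item The symmetric root has $\Lambda=\frac{d+1}2M$. When $H=MI$, it is the only minimizer of $\Lambda$, up to a rotation of $u$.
\end{enumerate}
\end{cor}

For example, let $H=\diag(M,\mu,\dots,\mu)$ with $M\ge d^2\mu$. Lower triangular factors have $\Lambda=M$, the symmetric root has $\Lambda=(d+1)M/2$, and upper triangular factors have $\Lambda=dM$. For the Gaussian target with precision $H$, Theorem~\ref{thm:sharp} shows that the true variance at the optimum is also smaller by a factor of order $d$ in the first case.

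To compare with known rates, put $\kappa=M/\mu$ and ask for $\mu\,\E\|w^T-w^*\|^2\le\varepsilon$. As $\varepsilon\to0$, the leading term of our iteration count is of order $d\Lambda/(\mu\varepsilon)$, which is at most $d^2\kappa/\varepsilon$. The leading term in \cite{DGG,KimConv} is $d\kappa^2\tr(\mu\Sigma^*)/\varepsilon$, where $\Sigma^*$ is the optimal covariance (see \cite[Table 1]{KimPrice}). This lies between $d^2\kappa/\varepsilon$ and $d^2\kappa^2/\varepsilon$. If $\lambda_k=O(M/k)$, the oriented Cholesky factor has leading term $d\kappa/\varepsilon$ with one gradient per step. This is the order that \cite{KimPrice} obtains for general smooth, strongly log-concave targets with one full Hessian per step.

In the coordinates of Lemma~\ref{lem:normal}, the proximal step acts separately on each diagonal block. For the symmetric root and for Cholesky factors in any orthonormal basis, it is given by the usual closed formulas \cite{Domke20,Park}. For other admissible sets it is a convex problem on each block, and Corollary~\ref{cor:rate} assumes that this problem is solved exactly.

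\section{Discussion}

Each of the two standard factors now has a characterization. The symmetric root is the only one for which the non-degeneracy constraint is convex, and it has the best noise constant when nothing is known about the orientation of the target. The Cholesky factors are the extreme choices, and one of them is nearly best for every $H$. No other admissible set, square or rectangular, improves on that one by more than a factor of two in $\Lambda$.

These comparisons concern the estimator \eqref{eq:g} with Euclidean steps. They are not lower bounds for other algorithms. For instance, a user who knows all of $H$ could precondition with it. When $H$ is diagonal, however, following Corollary~\ref{cor:best} only requires listing the variables from stiffest to flattest.

Two questions remain. Corollary~\ref{cor:stable} is proved by compactness and gives no explicit $\kappa$. Also, our proof uses that all covariances are represented, so it does not cover structured families such as those of \cite{Ko}. It would be useful to know which of those families have a convex parameterization at all.

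\appendix

\section{Notations}

Norms are Euclidean for vectors and Frobenius for matrices. A \emph{factor} of $\Sigma$ is any $C$ with $CC^\top=\Sigma$. All factors of $\Sigma$ have norm $\sqrt{\tr\Sigma}$. We write $K$ for the closure of a factor set $\Omega$. By compactness, $K$ contains a factor of every positive semidefinite matrix, and in particular $0\in K$.

A property holds for \emph{generic} $v$ if it holds outside the zero set of a nonzero polynomial. We use \emph{invariance of domain} in the following form: if a nonempty $k$-dimensional manifold is mapped continuously and injectively into $\R^{k'}$, then $k\le k'$, and the image is open when $k=k'$.

\section{Factor sets and their structural properties}\label{app:structure}

\subsection{The elementary implications}

We will repeatedly use that the covariance $\Sigma$ of an invertible block triangular matrix $\left(\begin{smallmatrix}X&0\\Y&Z\end{smallmatrix}\right)$ is characterized by
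\begin{equation}\label{eq:schur}
XX^\top=\Sigma_{11},\qquad YX^\top=\Sigma_{21},\qquad ZZ^\top=\Sigma_{22}-\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12}.
\end{equation}
Also, if $D\in\Spp^r$, then $\Spp^rD$ contains exactly one factor of each $\Sigma\in\Spp^r$. Indeed, $SD^2S=\Sigma$ is equivalent to $(DSD)^2=D\Sigma D$.

\begin{lem}[Normal form]\label{lem:normal}
Every set $A\Omega_\bd B$ as in (v) equals $P\,\Omega_\bd\,DQ$, where $P$ is orthogonal, $D$ is diagonal and positive, and $Q$ has orthonormal rows. It is an admissible factor set.
\end{lem}

\begin{proof}
Write $A=P_0L$ and $B=L'Q_0$, where $L,L'$ are invertible and lower triangular, $P_0$ is orthogonal and $Q_0$ has orthonormal rows. Let $L_i,L_i'$ be the diagonal blocks. Then $L\Omega_\bd L'$ consists of all block lower triangular matrices whose $i$-th diagonal block lies in $L_i\Spp^{d_i}L_i'=\Spp^{d_i}L_i^{-\top}L_i'$. A singular value decomposition $L_i^{-\top}L_i'=P_iD_iQ_i$ turns this set into $P_i\Spp^{d_i}D_iQ_i$, which gives the normal form.

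Applying \eqref{eq:schur} block by block shows that $\Omega_\bd D$ is a factor set, and hence so is $P\Omega_\bd DQ$. On it, $h$ equals $-\sum_i\log\det S_i$ plus a constant, which is convex.
\end{proof}

\begin{lem}\label{lem:easy}
In Theorem~\ref{thm:main}, (i), (ii) and (iii) are equivalent, and (v) $\Rightarrow$ (iii) $\Rightarrow$ (iv) $\Rightarrow$ (vi). Under (iv), $\Omega$ has dimension $d(d+1)/2$ and $s$ is infinitely differentiable.
\end{lem}

\begin{proof}
The implications (iii) $\Rightarrow$ (i) $\Rightarrow$ (ii) are clear, and (v) $\Rightarrow$ (iii) is in Lemma~\ref{lem:normal}.

\emph{(ii) $\Rightarrow$ (iii).} Let $C_0,C_1\in\Omega$ and $C_t=(1-t)C_0+tC_1$, with $t,\varepsilon\in(0,1)$. Take $Z_k\in\Omega$ with $Z_k\to0$. Apply convexity of $f(0,\cdot)$ between the points $(1-\varepsilon)Z_k+\varepsilon C_i$ and let $k\to\infty$. This gives
\[
f(0,\varepsilon C_t)\le(1-t)f(0,\varepsilon C_0)+tf(0,\varepsilon C_1).
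\]
Now $f(0,\varepsilon C)+d\log\varepsilon\to U(0)+h(C)$ as $\varepsilon\to0$, so $h$ is convex.

\emph{(iii) $\Rightarrow$ (iv).} Suppose that $C+X$ and $C-X$ lie in $K$ and are factors of the same $\Sigma\succ0$. Approximating them from $\Omega$ and using convexity of $h$ gives $\det CC^\top\ge\det\Sigma$. But $CC^\top=\Sigma-XX^\top$, so $X=0$. Thus $\Sigma$ has only one factor in $K$. If $\Sigma_k\to\Sigma$, then $s(\Sigma_k)$ is bounded and all its cluster points are such factors. So $s$ is continuous.

\emph{(iv) $\Rightarrow$ (vi).} Invariance of domain, applied to $s$ and to its inverse on the relative interior of $\Omega$, shows that $\Omega$ has dimension $d(d+1)/2$ and is relatively open. If $C_k\in\Omega$ converge to a matrix $C$ of rank $d$, then $C=\lim s(C_kC_k^\top)=s(CC^\top)\in\Omega$.

Finally, let $C\in\Omega$ and let $X$ be parallel to $\Omega$ with $XC^\top+CX^\top=0$. For small $\varepsilon$, the matrices $C\pm\varepsilon X$ lie in $\Omega$ and have the same covariance, so $X=0$. By the inverse function theorem, $s$ is infinitely differentiable.
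\end{proof}

It remains to derive (v) from (iv), and from (vi) when $n=d$.

\subsection{The boundary of a factor set}

Assume (vi). Since $0\in K$, the affine hull of $\Omega$ is a linear space $V$. The set $\Omega$ is both open and closed among the rank $d$ matrices of $V$, so
\begin{equation}\label{eq:component}
\text{a connected set of rank $d$ matrices in $V$ that meets $\Omega$ is contained in $\Omega$.}
\end{equation}
In particular $\Omega$ is an open convex cone in $V$, and $\Omega+K\subset\Omega$.

For any linear space $V\subset\R^{d\times n}$ and $v\in\R^d$, define
\[
L_v:V\to\R^n,\quad L_vC=C^\top v,\qquad V_v=\ker L_v,\qquad W_v=L_v(V),\qquad\rho=\max_v\rank L_v.
\]
Call $v$ \emph{regular} if $\rank L_v=\rho$. Generic vectors are regular. The regular vectors form an open set, on which $V_v$ varies continuously.

\begin{lem}\label{lem:rank}
If a linear space $V\subset\R^{d\times n}$ contains a factor of every positive semidefinite matrix, then $\rho\ge d$. Equality holds if $n=d$ or $\dim V=d(d+1)/2$.
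\end{lem}

\begin{proof}
Let $v_0$ be regular, and let $v$ range over a small neighborhood of $v_0$ in $v_0+v_0^\perp$. The pairs $(v,C)$ with $C\in V_v$ form a manifold of dimension $d-1+\dim V-\rho$. Those with $\rank C=d-1$ form an open subset. It is nonempty, because $V$ contains a factor of the projector onto $v_0^\perp$.

On this subset $C$ determines $v$, so $(v,C)\mapsto C$ is a continuous injection into $V$. Its image lies in the zero set of the nonzero polynomial $\det CC^\top$, so it is not open. Invariance of domain gives $d-1+\dim V-\rho<\dim V$, that is, $\rho\ge d$.

Clearly $\rho\le n$. Also, the polynomial map $C\mapsto CC^\top$ sends $V_{v_0}$ onto the positive semidefinite matrices on $v_0^\perp$. Hence $\dim V_{v_0}\ge d(d-1)/2$, which gives $\rho\le d$ when $\dim V=d(d+1)/2$.
\end{proof}

The next lemma is the main use of convexity. For square factors, it says that matrices of $V$ with a common regular left null vector also have a common right null vector.

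\begin{lem}\label{lem:face}
Let $d\ge2$, and suppose that $\Omega$ satisfies (vi) with $\rho=d$. For each regular $v$ there is a nonzero $y_v\in W_v$ such that, with $R_v=W_v\cap y_v^\perp$,
\begin{enumerate}
\item[(a)] the rows of every $C\in V_v$ lie in $R_v$;
\item[(b)] $v^\top Cy_v\ne0$ for every $C\in\Omega$;
\item[(c)] $L_{v'}(V_v)=R_v$ for generic $v'$.
\end{enumerate}
\end{lem}

\begin{proof}
We first show, by the argument of \cite{Flanders}, that the rows of any $C\in V_v$ lie in $W_v$. Choose $X_1,\dots,X_d\in V$ so that the $L_vX_i$ form a basis of $W_v$. For any $v'$ and $t\neq0$, the $d$ vectors $L_{v+tv'}X_i$ and the vector $C^\top v'=t^{-1}L_{v+tv'}C$ lie in the range of $L_{v+tv'}$. They are therefore linearly dependent. Letting $t\to0$ gives $C^\top v'\in W_v$.

Let the columns of $Z\in\R^{n\times d}$ be an orthonormal basis of $W_v$, and put $\varphi(C)=\det(CZ)$ for $C\in V$. This function vanishes on $V_v$. If $C\in V_v$ has rank $d-1$, then so does $CZ$, and $W_v\cap\ker C$ is a line, spanned by some $y(C)$. The adjugate formula for the derivative of the determinant gives
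\begin{equation}\label{eq:dphi}
\varphi'(C)[X]=c\;v^\top X\,y(C)=c\,\langle L_vX,\,y(C)\rangle,\qquad c\ne0 .
\end{equation}
Since $L_v$ maps onto $W_v$, this functional is nonzero and determines the line spanned by $y(C)$.

Let $C_0\in K$ be a factor of the projector onto $v^\perp$. It lies in $V_v$ and has rank $d-1$. As $\varphi'(C_0)\neq0$, it has an open neighborhood $O$ in $V$ with local coordinates in which $O$ is a ball centered at $C_0$ and $\varphi$ is a coordinate. Take $O$ so small that its elements have rank at least $d-1$. The two half-balls $O\cap\{\pm\varphi>0\}$ are connected and consist of matrices of rank $d$. The open set $\Omega$ meets one of them, say the positive one, and contains it by \eqref{eq:component}. Therefore
\[
O\cap V_v\ \subset\ O\cap\{\varphi\ge0\}\ \subset\ K .
\]

Since $C_0$ is on the boundary of the open convex cone $\Omega$, there is a linear functional $\ell$ with $\ell>0$ on $\Omega$ and $\ell(C_0)=0$. It is nonnegative on a neighborhood of $C_0$ in $V_v$, so it vanishes on $V_v$. Thus every $C\in O\cap V_v$ minimizes $\ell$ over $O\cap\{\varphi\ge0\}$, and so $\ell$ is proportional to $\varphi'(C)$.

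By \eqref{eq:dphi}, the line spanned by $y(C)$ is the same for all these $C$. Let $y_v$ span it. Then $Cy_v=0$ on an open subset of $V_v$, hence on all of $V_v$, which proves (a). Moreover $\ell(X)$ is proportional to $v^\top Xy_v$, which proves (b).

For (c), regard $V_v$ as a space of linear maps into $v^\perp\cong\R^{d-1}$. It contains a factor of every positive semidefinite matrix on $v^\perp$. By Lemma~\ref{lem:rank}, $L_{v'}(V_v)$ has dimension at least $d-1$ for generic $v'$. By (a), it lies in the $(d-1)$-dimensional space $R_v$.
\end{proof}

We also need two standard facts.

\begin{lem}\label{lem:facts}
\begin{enumerate}
\item[(a)] Let $F,G$ be linear maps with $\rank G\ge2$. If $Fv$ and $Gv$ are linearly dependent for generic $v$, then $F$ is a multiple of $G$.
\item[(b)] Let $q,q'$ be quadratic forms with $qq'\ge0$. If $q$ takes both signs, then $q'$ is a multiple of $q$.
\end{enumerate}
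\end{lem}

\begin{proof}
(a) By continuity, $Fv=c(v)Gv$ whenever $Gv\ne0$. If $Gv$ and $Gv'$ are independent, then $c(v)=c(v+v')=c(v')$. If they are dependent, compare both with a third vector. So $c$ is constant on a dense set.

(b) Fix $e$ with $q(e)>0$. If $q(v)<0$, then $t\mapsto q(v+te)$ changes sign at two points, and $t\mapsto q'(v+te)$ must vanish at both. Comparing coefficients of $t^2$ gives $q'(v+te)=\frac{q'(e)}{q(e)}q(v+te)$. Setting $t=0$ proves the claim on an open set, and hence everywhere.
\end{proof}

\subsection{Reduction to square factors}

\begin{lem}\label{lem:square}
Under (iv), the rows of all matrices in $V$ lie in one $d$-dimensional subspace of $\R^n$.
\end{lem}

\begin{proof}
We have $\dim V=d(d+1)/2$, so the case $d=1$ is immediate. For $d\ge2$, Lemma~\ref{lem:rank} gives $\rho=d$, and Lemma~\ref{lem:face} applies.

Suppose first that $R_{v_1}\ne R_{v_2}$ for two regular vectors. For generic $v'$, Lemma~\ref{lem:face}(c) gives $W_{v'}\supset R_{v_1}+R_{v_2}$. The sum has dimension at least $d$, so equality holds. By continuity, $C^\top v'$ lies in this $d$-dimensional space for all $v'$ and all $C\in V$.

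Suppose instead that $R_v=R$ for all regular $v$. Let $\Pi$ be the orthogonal projector onto $R^\perp$ and let $V'=V\Pi$. Since $\Pi W_v$ is a line, $X^\top v$ and $Z^\top v$ are dependent for all $X,Z\in V'$ and regular $v$. If all nonzero elements of $V'$ have rank one, it follows that they have the same row space. Adding this line to $R$ proves the lemma.

Otherwise some $Z\in V'$ has rank $r\ge2$, and $V'=\R Z$ by Lemma~\ref{lem:facts}(a). Write $C\Pi=\tau(C)Z$ with $\tau$ linear. The matrix $CC^\top-\tau(C)^2ZZ^\top=C(I-\Pi)C^\top$ is positive semidefinite, and it is singular because $\dim R=d-1$. Hence
\[
\tau(s(\Sigma))^2\;\lambda_{\max}(Z^\top\Sigma^{-1}Z)=1\qquad\text{for all }\Sigma\succ0 .
\]
By Lemma~\ref{lem:easy}, $\Sigma\mapsto\lambda_{\max}(Z^\top\Sigma^{-1}Z)$ is then differentiable. But after a linear change of basis in $\R^d$ and an orthogonal one in $\R^n$, we have $Z=\diag(I_r,0)$. For diagonal $\Sigma$ the function becomes $\max_{i\le r}1/\Sigma_{ii}$, which is not differentiable. So this case cannot occur.
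\end{proof}

\subsection{Proof of the classification}

\begin{lem}[The last diagonal block]\label{lem:block}
Let $n=d\ge2$, and suppose that $\Omega$ satisfies (vi) and contains $I$. Then there is a nonzero $G\succeq0$ such that $CG$ is symmetric for all $C\in V$.
\end{lem}

\begin{proof}
For regular $v$, the map $L_v$ is onto $\R^d$, and $C\mapsto Cy_v$ vanishes on its kernel. So there is a matrix $\Gamma_v$ with $Cy_v=\Gamma_v^\top L_vC$, that is,
\begin{equation}\label{eq:swap}
v'^\top Cy_v=v^\top C\,\Gamma_vv'\qquad\text{for all }C\in V,\ v'\in\R^d .
\end{equation}

We claim that $\Gamma_vv'$ is a nonzero multiple of $y_{v'}$ whenever $v$ and $v'$ are regular. It is nonzero because $L_{v'}$ is onto, so the left side of \eqref{eq:swap} does not vanish for all $C$.

Fix $v$ and first take $v'$ generic. By Lemma~\ref{lem:face}(c), $V_v\cap V_{v'}$ has codimension $d-1$ in $V_v$. It has the same codimension in $V_{v'}$, since $\dim V_{v'}=\dim V_v$. So $L_v(V_{v'})$ has dimension $d-1$, and it equals $y_{v'}^\perp$ by Lemma~\ref{lem:face}(a). Taking $C\in V_{v'}$ in \eqref{eq:swap} shows that $\Gamma_vv'$ is orthogonal to this hyperplane, as claimed. In particular $C\,\Gamma_vv'=0$ for all $C\in V_{v'}$. This identity extends to all regular $v'$ by continuity. Since $V_{v'}$ contains a matrix of rank $d-1$, whose kernel is spanned by $y_{v'}$, the claim follows.

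Fix a regular $v_0$ and let $G=\Gamma_{v_0}$. By the claim, we may rescale each pair $(y_v,\Gamma_v)$ so that $y_v=Gv$. By Lemma~\ref{lem:face}(b), for regular $v$ the number $v^\top CGv$ is nonzero and has constant sign on $\Omega$. Since $I\in\Omega$, continuity in $v$ gives
\begin{equation}\label{eq:sign}
(v^\top CGv)(v^\top Gv)\ge0\qquad\text{for all }C\in\Omega,\ v\in\R^d .
\end{equation}

Suppose that $G$ has rank one, with range spanned by $y$. Then \eqref{eq:sign} gives $(v^\top Cy)(v^\top y)\ge0$ for all $v$, so $Cy$ is a multiple of $y$. This holds on $\Omega$ and hence on $V$, and the matrix $yy^\top$ has the required property.

Suppose that $\rank G\ge2$. The claim and Lemma~\ref{lem:facts}(a) give $\Gamma_v=c_vG$ for regular $v$. Taking $v'=v$ and $C=I$ in \eqref{eq:swap} gives $c_v=1$. Now \eqref{eq:swap} says that $CG$ is symmetric for all $C\in V$, and in particular $G$ is symmetric.

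If $G$ were indefinite, \eqref{eq:sign} and Lemma~\ref{lem:facts}(b) would make $CG$ a multiple of $G$ for every $C\in V$. Then $GL_vC=CGv$ would always be a multiple of $Gv$. This is impossible, because $L_v$ is onto for regular $v$ and $\rank G\ge2$. So $G$ or $-G$ is positive semidefinite.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Under (iv), Lemma~\ref{lem:square} gives $\Omega=\Omega'Q$, where $Q$ has orthonormal rows and $\Omega'$ is a square factor set satisfying (iv). In view of Lemmas~\ref{lem:normal} and~\ref{lem:easy}, it suffices to prove (vi) $\Rightarrow$ (v) for $n=d$. We use induction on $d$.

Both properties are unchanged if $\Omega$ is multiplied by orthogonal matrices. A factor of $I$ is orthogonal, so we may assume $I\in\Omega$. If $d=1$, then $\Omega=(0,\infty)$. Otherwise apply Lemma~\ref{lem:block}. After an orthogonal conjugation, $G=\diag(0,G_2)$ with $G_2\in\Spp^r$ and $r\ge1$. Every $C\in V$ then has the form
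\[
C=\begin{pmatrix}X&0\\Y&Z\end{pmatrix},\qquad ZG_2\text{ symmetric},
\]
which we abbreviate to $(X,Y,Z)$. On $\Omega$ the matrix $ZG_2$ is invertible, and at $C=I$ it is positive definite. So $Z\in\mathcal Z:=\Spp^rG_2^{-1}$ throughout $\Omega$. Recall that $\mathcal Z$ contains exactly one factor of each covariance. If $r=d$, this gives $\Omega=\mathcal Z$ and we are done.

Let $r<d$ and $Z\in\mathcal Z$. By \eqref{eq:schur}, a factor of $\diag(\varepsilon^2I,ZZ^\top)$ in $\Omega$ has the form $(X,0,Z)$ with $XX^\top=\varepsilon^2I$. Letting $\varepsilon\to0$ gives $(0,0,Z)\in K$.

Let $\Omega_1$ be the image of $\Omega$ under $C\mapsto X$. It is a factor set in dimension $d-r$, and it is open in the image of $V$. We check that it satisfies (vi). Let $X$ be an invertible matrix in its closure, and choose $C=(X,Y,Z)\in V$. The segment from $I$ to $X$ lies in $\Omega_1\cup\{X\}$, so it consists of invertible matrices. Choose $t>0$ with $ZG_2+tI\succ0$, and put $\Delta=(0,0,tG_2^{-1})\in K$. Along the segment from $I+\Delta\in\Omega$ to $C+\Delta$, both diagonal blocks are invertible. By \eqref{eq:component} we get $C+\Delta\in\Omega$, so $X\in\Omega_1$.

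By induction $\Omega_1=A_1\Omega_{\bd'}B_1$, and by Lemma~\ref{lem:easy} its factors are unique. Consider all matrices $(X,Y,Z)$ with $X\in\Omega_1$, $Z\in\mathcal Z$ and $Y$ arbitrary. By \eqref{eq:schur} their covariances are pairwise distinct. The subset $\Omega$ already attains every covariance, so it contains all of these matrices. That is,
\[
\Omega=\diag(A_1,I)\;\Omega_{(\bd',r)}\;\diag(B_1,G_2^{-1}).\qedhere
\]
\end{proof}

\subsection{Stability and projection}

\begin{proof}[Proof of Corollary~\ref{cor:stable}]
Suppose there are counterexamples $\Omega_k$ with $\kappa_k\to\infty$. Rescale them so that they represent all $\Sigma$ with $\kappa_k^{-1/2}I\preceq\Sigma\preceq\kappa_k^{1/2}I$. As in Lemma~\ref{lem:easy}, the map $C\mapsto CC^\top$ is injective on $\Omega_k$. Its image has interior points, so $\Omega_k$ has dimension $d(d+1)/2$.

Pass to a subsequence that converges, in the Painlev\'e--Kuratowski sense, to a closed convex set $K$ \cite[Thm.~4.18]{RW}. Since the factors of a given $\Sigma$ are bounded, $K$ contains a factor of every $\Sigma\succ0$. Let $\Omega$ be the set of invertible matrices in $K$. Passing to the limit in the convexity inequality for $h$ shows that segments between points of $\Omega$ remain invertible, and that $h$ is convex on them. So $\Omega$ is admissible and has dimension $d(d+1)/2$.

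An affine basis of $\Omega$ is a limit of points of $\Omega_k$. As the dimensions agree, the spaces parallel to $\Omega_k$ converge to the span of $\Omega$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:proj}]
Rescale so that $M=1$, and multiply on the right by an orthogonal matrix so that $I\in\mathcal W$. If $I+X\in\mathcal W$, then $(I+tX)(I+tX)^\top\succeq I$ for $t\in[0,1]$. Hence $X+X^\top\succeq0$.

Let $I+X$ be the factor of $I+yy^\top$, where $y\ne0$. Then $(X+X^\top)+XX^\top=yy^\top$. Both summands are positive semidefinite, so both have range in $\R y$. The second gives $X=yy'^\top$ for some $y'$. The first then shows that $y'$ is a nonnegative multiple of $y$. Thus $I+X=(I+yy^\top)^{1/2}$.

As $y$ varies, we obtain every matrix $I+zz^\top$. By convexity, $\mathcal W$ contains all symmetric $S\succeq I$. These already represent every $\Sigma\succeq I$, so $\mathcal W$ contains nothing else.
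\end{proof}

\section{Noise matrices and variance bounds}\label{app:noise}

Write $\Omega=P\Omega_\bd DQ$ as in Lemma~\ref{lem:normal}, with $D=\diag(D_1,\dots,D_d)$. Put $\omega_{ii}=1$ and, for $i\ne j$,
\[
\omega_{ij}=\begin{cases}
1&\text{if $i$ is in a later block than $j$},\\
0&\text{if $i$ is in an earlier block than $j$},\\
D_j^2/(D_i^2+D_j^2)&\text{if $i$ and $j$ are in the same block}.
\end{cases}
\]
Then $\omega_{ij}+\omega_{ji}=1$ for $i\neq j$. The span of $\Omega_\bd D$ has the orthonormal basis
\begin{equation}\label{eq:basis}
e_ie_i^\top,\qquad \sqrt{\omega_{ij}}\,e_ie_j^\top+\sqrt{\omega_{ji}}\,e_je_i^\top\quad(i<j).
\end{equation}
Therefore $N=P\diag(\nu)P^\top$, where $\nu_i=\sum_j\omega_{ij}$.

\subsection{The set of noise matrices}

\begin{proof}[Proof of Theorem~\ref{thm:body}]
For a set $\mathcal I$ of $k$ indices,
\[
\sum_{i\in\mathcal I}\nu_i=\frac{k(k+1)}2+\sum_{i\in\mathcal I,\ j\notin\mathcal I}\omega_{ij}.
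\]
The last sum vanishes exactly when $\mathcal I$ is a union of initial blocks. This shows that $N\in\mathcal P_d$ and proves the statement about $\bd$.

In the block occupying positions $o+1,\dots,o+r$, we have
\[
\nu_i=o+\frac12+\sum_{j=o+1}^{o+r}\frac{D_j^2}{D_i^2+D_j^2}\ \in\ [o+1,\,o+r].
\]
So $\nu_i=\nu_j$ if and only if $i$ and $j$ are in the same block and $D_i=D_j$. By absorbing permutations within blocks into $P$ and $Q$, we may assume that $\nu$ is nondecreasing.

Conversely, take any nondecreasing $\nu$ satisfying \eqref{eq:major}, and define $\bd$ by its equalities. We show, following \cite{Zermelo}, that $\nu$ arises from a $D$ that is unique up to one scale factor per block. Fix a block and put $\eta_i=\nu_{o+i}-o-1$ for $1\le i\le r$. The numbers
\[
\delta_k=\eta_1+\dots+\eta_k-\frac{k(k-1)}2
\]
are positive for $k<r$, and $\delta_r=0$. In the variables $\theta_i=-2\log D_{o+i}$, the equations for $D$ say that $\theta$ is a critical point of
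\[
\Phi(\theta)=\sum_{i<j}\log(e^{\theta_i}+e^{\theta_j})-\sum_i\eta_i\theta_i .
\]
This function is unchanged when a constant is added to all $\theta_i$, and it is strictly convex modulo such shifts. Let $\theta_{(1)}\le\dots\le\theta_{(r)}$ be the sorted entries of $\theta$. The rearrangement inequality and summation by parts give
\[
\Phi(\theta)\ \ge\ \sum_k(k-1-\eta_k)\,\theta_{(k)}\ =\ \sum_{k<r}\delta_k\,(\theta_{(k+1)}-\theta_{(k)}).
\]
So $\Phi$ is also coercive modulo shifts, and it has exactly one critical point modulo shifts. Hence every element of $\mathcal P_d$ is a noise matrix.

Rescaling $D$ on a block does not change $\Omega_\bd D$. So two admissible sets with the same noise matrix can be written as $P\Omega_\bd DQ$ and $P'\Omega_\bd DQ'$, where $R=P^\top P'$ commutes with $\diag(\nu)$. By the description of equal $\nu_i$ above, $R$ is block diagonal and commutes with $D$. Thus $R\Omega_\bd D=\Omega_\bd DR$, and the two sets differ by an orthogonal matrix on the right. The converse is clear from the definition of $N$.
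\end{proof}

\subsection{Variance bounds for the estimator}

If $0\preceq J\preceq H$, then $\lambda_{\max}(J^{1/2}NJ^{1/2})=\lambda_{\max}(N^{1/2}JN^{1/2})\le\Lambda$. Therefore
\begin{equation}\label{eq:JNJ}
JNJ\preceq\Lambda J\preceq\Lambda MI .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
After rotating $z$ and $u$, we may assume $P=Q=I$.

\emph{The first bound.} Let $\chi_i=\nu_i^{-1}\sum_j\omega_{ij}u_j^2$ and $\xi=1+2\max_i\chi_i$. Using the basis \eqref{eq:basis} and $N\succeq I$, for every vector $y$,
\begin{equation}\label{eq:pointwise}
\|y\|^2+\|\proj_V(yu^\top)\|^2\le\|y\|^2+2\sum_i\nu_i\chi_iy_i^2\le\xi\;y^\top Ny .
\end{equation}
Each $\chi_i$ is an average of independent squared standard normals, with weights at most $1/\nu_i$. Its second and fourth cumulants are thus at most $2/\nu_i$ and $48/\nu_i^3$. Since $\nu$ is majorized by $(1,\dots,d)$, Karamata's inequality gives
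\[
\sum_i\E(\chi_i-1)^4\le\sum_i\Bigl(\frac{12}{\nu_i^2}+\frac{48}{\nu_i^3}\Bigr)\le\sum_{k\ge1}\Bigl(\frac{12}{k^2}+\frac{48}{k^3}\Bigr)<81 .
\]
Hence $(\E\xi^2)^{1/2}\le(\E\xi^4)^{1/4}\le3+2\cdot3=9$.

Let $\zeta=(C-C')u+m-m'$. Its coordinates are Gaussian, so $(\E\|\zeta\|^4)^{1/2}\le\sqrt3\,\E\|\zeta\|^2=\sqrt3\,\|w-w'\|^2$. The difference of the two gradients of $U$ is $J\zeta$, where $J$ is an average of Hessians. Apply \eqref{eq:pointwise} with $y=J\zeta$, then \eqref{eq:JNJ} and the Cauchy--Schwarz inequality:
\[
\E\|g(w)-g(w')\|^2\le M\Lambda\,\E\bigl[\xi\|\zeta\|^2\bigr]\le9\sqrt3\,M\Lambda\|w-w'\|^2\le16M\Lambda\|w-w'\|^2 .
\]

\emph{The second bound.} Write $w^*=(m,C)$, $\pi=\nabla U(Cu+m)$ and $J=\nabla^2U(Cu+m)$. Optimality in $m$ gives $\E\pi=0$. Since $\Omega$ is a cone, we can also differentiate $t\mapsto f(m,tC)$ at $t=1$, which gives $\E\,\pi^\top Cu=d$. By Gaussian integration by parts, $\E\tr(C^\top JC)=d$. The Gaussian Poincar\'e inequality and \eqref{eq:JNJ} then yield
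\[
\E\,\pi^\top N\pi\ \le\ \beta:=\E\|N^{1/2}JC\|^2\ \le\ d\Lambda .
\]

A Lipschitz vector field $F(u)$ satisfies $\E(\langle F,u\rangle-\operatorname{div}F)^2\le\E\|F\|^2+\E\|\nabla F\|^2$ \cite[Prop.~1.3.1]{Nualart}. Apply this to $F_k=X_k^\top\pi$, where $(X_k)$ is an orthonormal basis of $V$. We have $\langle F_k,u\rangle=\langle X_k,\pi u^\top\rangle$ and $\operatorname{div}F_k=\langle X_k,JC\rangle$, while
\[
\sum_k\|F_k\|^2=\pi^\top N\pi,\qquad\sum_k\|\nabla F_k\|^2=\|N^{1/2}JC\|^2 .
\]
Summing over $k$ gives $\E\|\proj_V(\pi u^\top-JC)\|^2\le2\beta$. Since $N\succeq I$, we also have $\E\|JC\|^2\le\beta$ and $\E\|\pi\|^2\le\beta$. So $\E\|g(w^*)\|^2\le\beta+2(2\beta+\beta)\le7d\Lambda$.

Finally, \eqref{eq:quad} follows from $\|g(w)\|^2\le2\|g(w)-g(w^*)\|^2+2\|g(w^*)\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
1. Let $y_1,y_2$ be unit top eigenvectors of $H$ and $H^{1/2}NH^{1/2}$, with $\langle y_1,y_2\rangle\ge0$. The unit vector $y$ along $y_1+y_2$ has $\langle y,y_i\rangle^2\ge1/2$. The matrix $J_0=H^{1/2}yy^\top H^{1/2}\preceq H$ therefore satisfies
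\[
\lambda_{\max}\bigl(J_0(I+N)J_0\bigr)=(y^\top Hy)\,\bigl(y^\top H^{1/2}(I+N)H^{1/2}y\bigr)>M\Lambda/4 .
\]
The strict inequality persists for $J=(1-\varepsilon)J_0+\varepsilon H\succ0$ with $\varepsilon$ small. Take $U(z)=z^\top Jz/2$, fix $C\in\Omega$, and let $m=te$, where $e$ is a unit top eigenvector of $J(I+N)J$. Then $\E\|g(w)\|^2=t^2\,e^\top J(I+N)Je+O(t)$, and we let $t\to\infty$.

2. At the optimum, $CC^\top=H^{-1}$ and $\pi=C^{-\top}u$. The mean component of $g$ has total variance $\tr H\le\tr(NH)$. The coordinate of $g$ along $X_k$ is $u^\top C^{-1}X_ku$, whose variance is
\[
\|C^{-1}X_k\|^2+\tr\bigl((C^{-1}X_k)^2\bigr).
\]
The second term is at most the first. It is also nonnegative, because it is the second derivative of $h$ along $X_k$. We conclude using $\sum_k\|C^{-1}X_k\|^2=\tr(NH)$.
\end{proof}

\section{Optimization proofs}\label{app:solve}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
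Since $\E\|Cu+m\|^2=\|w\|^2$, the free energy inherits $M$-smoothness and (strong) convexity from $U$ \cite{Domke20}. Theorem~8 of \cite{DGG} gives the first bound whenever $l$ is convex and $M$-smooth, $h$ is proper, closed and convex, the estimator is unbiased and satisfies a bound of the form \eqref{eq:quad}, and $T\ge\max\{M^2/a,2\}$. Here $M^2/a\le1/32$, so all of these conditions hold.

For the second bound we adapt the recursion of \cite{DGG}, centering the noise at $\nabla l(w^*)=\E g(w^*)$. By Theorem~\ref{thm:noise},
\[
\E\|g(w)-\nabla l(w^*)\|^2\le2\E\|g(w)-g(w^*)\|^2+2\E\|g(w^*)-\nabla l(w^*)\|^2\le a\|w-w^*\|^2+b .
\]
Let $r_t=\E\|w^t-w^*\|^2$. The proximal map is nonexpansive and sends $w^*-\gamma_t\nabla l(w^*)$ to $w^*$. Using strong convexity and $\gamma_t\le2/(\mu t_0)=\mu/a$, we get
\[
r_{t+1}\le(1-2\mu\gamma_t+a\gamma_t^2)\,r_t+b\gamma_t^2\le(1-\mu\gamma_t)\,r_t+b\gamma_t^2 .
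\]
With $\tau=t+t_0$, this implies $\tau(\tau-1)r_{t+1}\le(\tau-1)(\tau-2)r_t+4b/\mu^2$. Summing over $t<T$ and using $t_0\ge2$ gives $T^2r_T\le t_0^2r_0+4bT/\mu^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:best}]
By definition $N\preceq\Lambda H^{-1}$, so the $k$-th smallest eigenvalue of $N$ satisfies $\nu_k\le\Lambda/\lambda_k$. By \eqref{eq:major}, $\nu_k\ge(k+1)/2$. This proves the lower bound on $\Lambda$. Von Neumann's trace inequality gives $\tr(NH)\ge\sum_k\nu_k\lambda_k$. Summation by parts with \eqref{eq:major} shows that this is at least $\sum_kk\lambda_k$.

The values for the Cholesky and symmetric factors follow from Table~\ref{tab}. If $H=MI$, then $\Lambda=M\nu_d\ge M(d+1)/2$, with equality only for $N=\frac{d+1}2I$. By Theorem~\ref{thm:body}, this forces $\Omega=\Spp^dQ$ with $Q$ orthogonal.
\end{proof}

\end{document}
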